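\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title[A direct proof of the improved Chebyshev inequality]{Improved Chebyshev inequality: a direct proof for densities bounded on the tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Nishiyama used maximum entropy theorems to improve Chebyshev's inequality for a random variable with finite variance whose density is bounded on the tail. We prove his theorem in one chain of inequalities, with no lemmas, by integrating a single quadratic polynomial. The proof gives a smaller bound, in closed form. After truncation at $1$, this bound is the best possible in terms of the variance, the threshold and the supremum of the density on the tail. The same holds for random vectors with nonsingular covariance matrix and density bounded on the tail. Nishiyama's bounds for integer-valued variables also follow.
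\end{abstract}
\maketitle

\section{Introduction}
Let $X$ be a real random variable with mean $\mu$ and variance $0<\sigma^2<\infty$, let $\epsilon>0$, and let $D_\epsilon=\{x:|x-\mu|\geq\epsilon\sigma\}$. Chebyshev's inequality bounds the probability that $X$ lies in $D_\epsilon$:
\begin{equation}
\Pr(D_\epsilon)\leq\frac1{\epsilon^2}.
\end{equation}
Its $n$-dimensional version has the bound $n/\epsilon^2$ \cite{chen,navarro}. Smaller bounds are known under shape assumptions such as unimodality \cite{pukelsheim} and log-concavity \cite{grechuk}.

Nishiyama \cite[Theorem 1]{nishiyama} uses only the height of the density $f$ on the tail. If $m_\epsilon=\sigma\esssup_{D_\epsilon}f$ is positive and finite, his theorem states that
\begin{equation}\label{source}
\Pr(D_\epsilon)\leq\alpha m_\epsilon,
\qquad\text{where}\qquad
\frac{\alpha^3}{2\pi e}+\frac{\epsilon\alpha^2}{e}+\epsilon^2\alpha=\frac1{m_\epsilon}.
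\end{equation}
His proof, the only one we know in the literature, conditions on $D_\epsilon$ and shifts the two tails together to form a new density. Two moments of that density are bounded through the maximum entropy theorems for the normal and Laplace distributions. The entropy is then compared with the supremum, and the resulting cubic inequality is inverted.

The other closely related results say that, among densities of a given height, the uniform density on a ball has the least second moment. They go back to Hensley \cite{hensley} and Ball \cite{ball}; see \cite[Section 2]{bobkovgoetze} for the history, including the older inequality $\sigma^2\|f\|_\infty^2\geq1/12$. Bobkov and Madiman \cite[Proposition III.1]{bobkovmadiman} extended them to all nondecreasing functions of the norm. Their proposition could replace the entropy estimates in Nishiyama's proof, and would give the same cubic as ours. That route still needs the proposition, the auxiliary density, the two moment estimates and the inversion.

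In this paper, we prove \eqref{source} without any of these steps. Take $\mu=0$ and $\sigma=1$. Chebyshev's inequality comes from integrating $(\epsilon^2-x^2)f(x)$ over $D_\epsilon$. We integrate $(r^2-x^2)f(x)$ over the same set, with $r=\epsilon+\alpha/2$, and \eqref{source} comes out directly. Bounding a function according to the sign of such a weight is a classical device: it underlies the Neyman--Pearson lemma \cite{neyman} and the bathtub principle \cite[Theorem 1.14]{liebloss}. We borrow the device but need neither result. We then treat random vectors in the same way, show that the bounds for densities are sharp once truncated at $1$, and deduce the discrete bounds of \cite{nishiyama}.

\section{Main Results}
\noindent\textbf{Notation.}
\begin{itemize}
\item PDF: probability density function with respect to Lebesgue measure.
\item $\Pr(A)$, for a set $A\subset\mathbb{R}^n$: the probability that $X\in A$.
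\item $|x|$: the Euclidean norm of $x$.
\item $\omega_n$: the volume of the unit ball in $\mathbb{R}^n$.
\end{itemize}

\subsection{The 1-dimensional inequality}
\begin{theorem}[1-dimensional improved Chebyshev inequality]\label{main}
Let $X$ have PDF $f$, mean $\mu$ and variance $0<\sigma^2<\infty$. Let $\epsilon>0$ and $0<m<\infty$, and suppose that $\sigma f\leq m$ almost everywhere on $D_\epsilon\eqdef\{x:|x-\mu|\geq\epsilon\sigma\}$. Then
\[
\Pr(D_\epsilon)\leq\alpha m
\]
for every $\alpha>0$ such that
\begin{equation}\label{condition}
\frac{\alpha^3}{12}+\frac{\epsilon\alpha^2}{2}+\epsilon^2\alpha\geq\frac1m.
\end{equation}
In particular, \eqref{source} holds whenever $0<m_\epsilon<\infty$.
\end{theorem}

\noindent\textbf{Proof.}
Replacing $X$ by $(X-\mu)/\sigma$, we may assume that $\mu=0$ and $\sigma=1$. Put $r=\epsilon+\alpha/2$. Then
\begin{align*}
r^2\Pr(D_\epsilon)-1
&\leq\int_{|x|\geq\epsilon}(r^2-x^2)f(x)\dd x
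\leq 2m\int_\epsilon^r(r^2-x^2)\dd x\\
&=r^2\alpha m-m\Bigl(\frac{\alpha^3}{12}+\frac{\epsilon\alpha^2}{2}+\epsilon^2\alpha\Bigr)
\leq r^2\alpha m-1.
\end{align*}
The first inequality uses $\int_{\mathbb{R}}x^2f(x)\dd x=1$. The second drops the region $|x|>r$, where $r^2-x^2<0$, and uses $f\leq m$ on the rest. The third is \eqref{condition}. Hence $\Pr(D_\epsilon)\leq\alpha m$.

Since $12<2\pi e$ and $2<e$, the positive root in \eqref{source} satisfies \eqref{condition} with $m=m_\epsilon$. \qed

\medskip
This covers every case of \cite[Theorem 1]{nishiyama}. The cubic in \eqref{source} has no other real root: its left side is increasing for $\alpha>0$, and it equals $\alpha$ times a quadratic that is always positive, having discriminant $\epsilon^2(e^{-2}-2/(\pi e))<0$. If $m_\epsilon=0$ or $m_\epsilon=\infty$, the bound in \eqref{source} is undefined, and in the first case $\Pr(D_\epsilon)=0$.

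The cubic in \eqref{condition} can be solved with one cube root.

\begin{corollary}[closed form]\label{closed}
Under the assumptions of Theorem \ref{main},
\begin{equation}\label{closedform}
\Pr(D_\epsilon)\leq B_1(\epsilon,m)\eqdef 2m\biggl[\Bigl(\epsilon^3+\frac{3}{2m}\Bigr)^{1/3}-\epsilon\biggr],
\end{equation}
and
\begin{equation}\label{three}
B_1(\epsilon,m)\leq\min\biggl(\frac1{\epsilon^2},\ \Bigl(\frac{2m}{\epsilon}\Bigr)^{1/2},\ (12m^2)^{1/3}\biggr).
\end{equation}
\end{corollary}

\noindent\textbf{Proof.}
The left side of \eqref{condition} is $\frac23[(\epsilon+\alpha/2)^3-\epsilon^3]$. So \eqref{condition} is an equality at $\alpha=B_1(\epsilon,m)/m$, which gives \eqref{closedform}. For this $\alpha$, each of the three terms on the left of \eqref{condition} is at most $1/m$, which gives \eqref{three}. \qed

\medskip
Corollary 1 of \cite{nishiyama} has $e$ and $2\pi e$ where \eqref{three} has $2$ and $12$. The bound by the last entry of \eqref{three} also follows from the known inequality \cite[(3.2)]{bobkovgoetze}. The root in \eqref{source} satisfies \eqref{condition} strictly, so $B_1(\epsilon,m_\epsilon)$ is always strictly smaller than the bound \eqref{source}. Table \ref{normal} gives an example.

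\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}
$\epsilon$ & Chebyshev & Bound \eqref{source} & Bound \eqref{closedform} & $\Pr(D_\epsilon)$\\ \hline
1 & 1.000 & 0.498 & 0.451 & 0.317\\
2 & 0.250 & 0.153 & 0.140 & 0.046\\
3 & 0.111 & 0.041 & 0.037 & 0.003
\end{tabular}
\medskip
\caption{Approximate values for the standard normal distribution, with $m=m_\epsilon=(2\pi)^{-1/2}e^{-\epsilon^2/2}$.}
\label{normal}
\end{table}

\subsection{The multivariate inequality}
For $n\geq1$ and $\epsilon,m\in(0,\infty)$, define
\begin{equation}\label{radius}
r\eqdef\Bigl(\epsilon^{n+2}+\frac{n+2}{m\omega_n}\Bigr)^{\frac1{n+2}},
\qquad
B_n(\epsilon,m)\eqdef m\omega_n(r^n-\epsilon^n).
\end{equation}
For $n=1$ this agrees with \eqref{closedform}. Polar coordinates give
\begin{equation}\label{polar}
\int_{|x|\leq R}|x|^2\dd x=\frac{n}{n+2}\,\omega_nR^{n+2},
\end{equation}
so the shell $S\eqdef\{x\in\mathbb{R}^n:\epsilon\leq|x|\leq r\}$ satisfies
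\begin{equation}\label{shell}
m\int_S\dd x=B_n(\epsilon,m),\qquad m\int_S|x|^2\dd x=n.
\end{equation}

\begin{theorem}[multivariate improved Chebyshev inequality]\label{multi}
Let $X\in\mathbb{R}^n$ have PDF $f$, mean $\mu$ and nonsingular covariance matrix $\Sigma$. Let $\epsilon>0$ and $0<m<\infty$, and suppose that $(\det\Sigma)^{1/2}f\leq m$ almost everywhere on
\[
D_\epsilon\eqdef\{x:(x-\mu)^T\Sigma^{-1}(x-\mu)\geq\epsilon^2\}.
\]
Then
\begin{equation}\label{multibound}
\Pr(D_\epsilon)\leq B_n(\epsilon,m)\leq\min\Bigl(\frac{n}{\epsilon^2},\ (2\pi e)^{\frac n{n+2}}m^{\frac2{n+2}}\Bigr).
\end{equation}
\end{theorem}

The minimum on the right is the bound of \cite[Theorem 2]{nishiyama}.

\medskip
\noindent\textbf{Proof.}
Replacing $X$ by $\Sigma^{-1/2}(X-\mu)$, we may assume that $\mu=0$ and $\Sigma=I$. Then $\int|x|^2f(x)\dd x=n$. Write $B=B_n(\epsilon,m)$. The steps used for Theorem \ref{main}, together with \eqref{shell}, give
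\[
r^2\Pr(D_\epsilon)-n\leq\int_{|x|\geq\epsilon}(r^2-|x|^2)f(x)\dd x\leq m\int_S(r^2-|x|^2)\dd x=r^2B-n.
\]
Hence $\Pr(D_\epsilon)\leq B$.

It remains to compare $B$ with the minimum. Since $|x|\geq\epsilon$ on $S$, \eqref{shell} gives $\epsilon^2B\leq n$. Since $t\mapsto t^{n/(n+2)}$ is subadditive, \eqref{radius} gives
\[
B\leq m\omega_n\Bigl(\frac{n+2}{m\omega_n}\Bigr)^{\frac n{n+2}}=(mV)^{\frac2{n+2}},
\qquad V\eqdef\omega_n(n+2)^{n/2}.
\]
We finish by checking the known estimate $V\leq(2\pi e)^{n/2}$. The ball $K=\{x:|x|^2\leq n+2\}$ has volume $V$, and by \eqref{polar} the average of $|x|^2$ over $K$ is $n$. Jensen's inequality therefore gives
\[
Ve^{-n/2}\leq\int_Ke^{-|x|^2/2}\dd x\leq(2\pi)^{n/2},
\]
as required. \qed

\medskip
The next proposition shows that $\min(1,B_n(\epsilon,m))$ cannot be lowered for any $n$, $\epsilon$ and $m$. This includes the case $n=1$ of Corollary \ref{closed}.

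\begin{prop}[sharpness]\label{sharp}
Let $n\geq1$, $\epsilon,m\in(0,\infty)$ and $0<q<\min(1,B_n(\epsilon,m))$. There is a PDF $f$ on $\mathbb{R}^n$ with mean $0$ and covariance matrix $I$ such that $\esssup_{D_\epsilon}f=m$ and $\Pr(D_\epsilon)=q$.
\end{prop}

\noindent\textbf{Proof.}
For $a\geq\epsilon$, let
\[
S_a\eqdef\Bigl\{x:a^n\leq|x|^n\leq a^n+\frac q{m\omega_n}\Bigr\},
\]
a shell of volume $q/m$. Since $q<B_n(\epsilon,m)$, the outer radius of $S_\epsilon$ is less than $r$. By \eqref{shell}, we can choose $\delta\in(0,\epsilon)$ with
\[
m\int_{S_\epsilon}|x|^2\dd x+\delta^2<n.
\]
Let $u$ be the uniform PDF on $\{x:|x|\leq\delta\}$, and put $f_a=m\mathbf{1}_{S_a}+(1-q)u$. Each $f_a$ is a PDF that has mass $q$ and essential supremum $m$ on $\{x:|x|\geq\epsilon\}$.

The moment $\int|x|^2f_a(x)\dd x$ is continuous in $a$, is less than $n$ at $a=\epsilon$, and is at least $qa^2$. So it equals $n$ for some $a$. This $f_a$ is radial, and hence has mean $0$ and covariance matrix $I$. \qed

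\subsection{Application to integer-valued random variables}
The reduction in this subsection, which spreads each atom over a unit interval, is Nishiyama's. Combined with Corollary \ref{closed}, it gives Theorem 3 and Corollary 2 of \cite{nishiyama} with the smaller bound $B_1$.

\begin{theorem}[discrete inequality]\label{discrete}
Let $Y\in\mathbb{Z}$ have mass function $p$, mean $\mu$ and finite variance $\sigma^2$, and let $\epsilon>0$. Put
\begin{gather*}
s\eqdef\bigl(\sigma^2+\tfrac1{12}\bigr)^{1/2},\qquad
x_L\eqdef\mu+\tfrac12-\epsilon s,\qquad
x_R\eqdef\mu+\tfrac12+\epsilon s,\\
m\eqdef s\max\{p(k):k\leq\lfloor x_L\rfloor\text{ or }k\geq\lfloor x_R\rfloor\}.
\end{gather*}
If $m>0$, then
\begin{align}
\Pr\bigl(Y\leq\lfloor x_L\rfloor-1\text{ or }Y\geq\lceil x_R\rceil\bigr)&\leq B_1(\epsilon,m),\label{d1}\\
\Pr\bigl(|Y-\mu-\tfrac12|\geq\epsilon s\bigr)&\leq B_1(\epsilon,m)+p(\lfloor x_L\rfloor).\label{d2}
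\end{align}
If $m=0$, both probabilities vanish.
\end{theorem}

\noindent\textbf{Proof.}
Both events involve only integers that appear in the definition of $m$, which settles the case $m=0$.

Suppose that $m>0$. Let $X=Y+U$, where $U$ is uniform on $[0,1)$ and independent of $Y$. Then $X$ has mean $\mu+\frac12$, variance $s^2$ and PDF $f(x)=p(\lfloor x\rfloor)$. Its tail set is $D_\epsilon=(-\infty,x_L]\cup[x_R,\infty)$, and $sf\leq m$ there. The event in \eqref{d1} implies $X\in D_\epsilon$, so Corollary \ref{closed} gives \eqref{d1}. The event in \eqref{d2} is the union of that event and $\{Y=\lfloor x_L\rfloor\}$. \qed

\section{Conclusion}
For a distribution with finite variance and a density bounded on the tail, Nishiyama's inequality follows from the usual proof of Chebyshev's inequality once the zeros of the quadratic weight are moved from $\pm\epsilon$ to $\pm(\epsilon+\alpha/2)$. No entropy is needed. In every dimension, with nonsingular covariance matrix, the same argument gives the bound $\min(1,B_n(\epsilon,m))$. By Proposition \ref{sharp}, any tighter bound for densities must use information beyond the mean, the covariance matrix and the supremum on the tail.

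\end{document}
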